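# Curvature-Free Projection Methods for Variational Inequalities on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the metric projections needed to solve a variational inequality on a Hadamard manifold $M$. The vector field is $L$-Lipschitz on all of $M$, the feasible set $C$ is closed and geodesic convex, and a solution lies within distance $D$ of the starting point. Put $Q=LD/\varepsilon$. If $M$ is a symmetric space, residual $\varepsilon$ can be reached with $O(Q^3\ln Q)$ projections and field evaluations when the field is pseudomonotone on $C$, and with $Q^{1+o(1)}$ when it is monotone on $C$. These bounds do not depend on curvature, rank or dimension, and the exponent $1$ is optimal. For monotone fields we also give a single-loop viscosity extragradient algorithm with a line search. It converges to the nearest solution, and if its first trial step is at least $1/(15L)$, its cost is $O(Q)$ plus a term independent of $\varepsilon$. Symmetry cannot be dropped: over Hadamard manifolds with curvature in $[-1,0]$, deterministic algorithms need unboundedly many projections, even for monotone fields with $Q=1$ and $D\le1$.

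**Keywords:** variational inequality; symmetric space; Hadamard manifold; viscosity method; extragradient method; complexity

## 1. Introduction

Let $M$ be a Hadamard manifold, $C\subset M$ a non-empty closed geodesic convex set, and $A$ a vector field on $M$. We write $\log_xy$ for $\exp_x^{-1}y$. The variational inequality problem (VIP) asks for $x\in C$ with

$$\langle Ax,\log_xy\rangle\ge0,\qquad\forall y\in C.\tag{1}$$

Its solution set is denoted by $\Omega$.

In Euclidean space, Korpelevich's extragradient method [1] uses two projections onto $C$ per step, and the subgradient extragradient method [2] uses one. Suppose that $A$ is monotone and $L$-Lipschitz and that a solution lies within distance $D$. Anchored extragradient methods then reach residual $\varepsilon$ in $O(LD/\varepsilon)$ steps, which is optimal in high dimension [3,4].

In 2003, Németh [5] introduced VIP (1) on Hadamard manifolds. Extragradient methods followed in [6–8], under constant curvature or an assumption that half-spaces are convex. In 2023, Ma and Wang [9] proposed a viscosity subgradient extragradient algorithm for globally Lipschitz pseudomonotone fields. They emphasized symmetric Hadamard manifolds and asked for cheaper and faster methods. Their argument expands a forward step as in a linear space, in effect using

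$$\log_y\exp_x(-\lambda Ax)=\log_yx-\lambda Ax\tag{2}$$

(see the display following their formula (34)). In a curved space (2) is false, even after parallel transport.

Correct substitutes for such identities have introduced curvature into the rates. Let the curvature be at least $-\kappa$, and put $\zeta=1+\sqrt\kappa D$. For unconstrained saddle-point problems, Zhang et al. [10] obtained the Euclidean bound multiplied by $\sqrt\zeta$. Hu et al. [11] proved a last-iterate rate $O(\zeta/\sqrt n)$ for unconstrained monotone fields. They asked for better curvature constants, for a treatment of constraints, and for accelerated single-loop methods. Martínez-Rubio et al. [12] treated saddle-point problems with projections, at the price of a factor $\zeta^{5.5}$. Curvature-free bounds are known for unconstrained strongly monotone problems [13]. Roux et al. [14] nearly matched the Euclidean number of gradient evaluations for saddle-point problems, using implicit steps that are themselves minimization problems over $C$.

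Starting from the use of (2) in [9], we show that on a symmetric space this formula is almost true. Every globally $L$-Lipschitz field satisfies

$$\big\|\log_y\exp_x(-\lambda Ax)-\log_yx+\lambda Ay\big\|\le5\lambda L\,d(x,y),\qquad\forall x,y\in M,\ \lambda>0.\tag{3}$$

The constant $5$ is the same for hyperbolic spaces, positive definite matrices of any size, and their products. For such fields, with $Q=LD/\varepsilon$, we obtain the following numbers of projections and field evaluations on symmetric Hadamard manifolds.

| Field | Feasible set | Cost |
|---|---|---|
| pseudomonotone on $C$ | any $C$ | $O(Q^3\ln Q)$ |
| monotone on $C$ | any $C$ | $Q^{1+o(1)}$ |
| monotone on $C$ | any $C$ | $O(Q+\zeta\ln2\zeta)$, single loop |
| monotone | $C=M$ | $O(Q)$, single loop |

All constants are absolute, and $L$ is taken as known. In the third line, a line search can replace this knowledge at a logarithmic additive cost. We also prove that on general Hadamard manifolds no function of $Q$ and $\zeta$ bounds the number of projections needed by deterministic algorithms.

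## 2. Preliminaries

All manifolds are finite dimensional. Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$. On a Hadamard manifold, the distance between two geodesics is a convex function of their parameter, and

$$d^2(z,p)+d^2(z,x)-2\langle\log_zx,\log_zp\rangle\le d^2(x,p),\tag{4}$$

$$\langle\log_zx,\log_zp\rangle+\langle\log_px,\log_pz\rangle\ge d^2(z,p).\tag{5}$$

**Definition 1.** A vector field $A$ is

(i) *monotone on $C$* if $\langle Ax,\log_xy\rangle+\langle Ay,\log_yx\rangle\le0$ for all $x,y\in C$;

(ii) *pseudomonotone on $C$* if $\langle Ax,\log_xy\rangle\ge0$ implies $\langle Ay,\log_yx\rangle\le0$ for all $x,y\in C$;

(iii) *$L$-Lipschitz* if $\|P_{y,x}Ax-Ay\|\le L\,d(x,y)$ for all $x,y\in M$.

For $x\in C$, let $N_C(x)=\{\nu:\langle\nu,\log_xy\rangle\le0\ \forall y\in C\}$. The metric projection satisfies $\log_{P_Cw}w\in N_C(P_Cw)$. Put

$$\mathcal Tx=Ax+N_C(x),\qquad\operatorname{res}(x)=\min\{\|r\|:r\in\mathcal Tx\}.$$

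The residual vanishes exactly on $\Omega$, equals $\|Ax\|$ when $C=M$, and satisfies

$$\langle Ax,\log_xy\rangle\ge-\operatorname{res}(x)\,d(x,y),\qquad\forall y\in C.\tag{6}$$

**Lemma 1** ([5]). *If $C$ is compact and $A$ is continuous, then VIP (1) has a solution.*

**Lemma 2** ([15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_n\sigma_n+\gamma_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\limsup\sigma_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $a_n\to0$.*

The next lemma is standard for monotone fields [16]. We prove the form that we need.

**Lemma 3.** *Let $A$ be $L$-Lipschitz and pseudomonotone on $C$, with $\Omega\ne\emptyset$. Put $\eta=0$ if $A$ is monotone on $C$, and $\eta=L$ otherwise. Let $t>0$ and $t\eta<1$. For each $x\in M$ there is a unique $q=J_tx\in C$ with $t^{-1}\log_qx\in\mathcal Tq$. Moreover:*

(i) *$(1-t\eta)\,d(y,J_tx)\le\|tr-\log_yx\|$ whenever $y\in C$ and $r\in\mathcal Ty$;*

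(ii) *$(1-t\eta)\,d(J_tx,J_tx')\le d(x,x')$;*

(iii) *$d^2(J_tx,p)+d^2(x,J_tx)\le d^2(x,p)$ for $p\in\Omega$;*

(iv) *$J_s\big(\exp_q(\frac st\log_qx)\big)=q$ for $0<s\le t$.*

**Proof.** Fix $p\in\Omega$. By Lemma 1, the problem for the field $y\mapsto tAy-\log_yx$ has a solution $q$ on $\{y\in C:d(y,p)\le d(x,p)+1\}$. Pseudomonotonicity gives

$$\langle\log_qx,\log_qp\rangle\le t\langle Aq,\log_qp\rangle\le0.$$

Now (4) gives (iii). The added constraint is therefore inactive, which proves existence.

For $r\in\mathcal Ty$ and $r'\in\mathcal Ty'$, we have

$$\langle r,\log_yy'\rangle+\langle r',\log_{y'}y\rangle\le\eta\,d^2(y,y').$$

Taking $y'=q$ and using (5) gives (i), and hence uniqueness. For $y\neq y'$, the same inequality shows that the convex function $s\mapsto d(\exp_ysr,\exp_{y'}sr')$ has derivative at least $-\eta\,d(y,y')$ at $0$. This gives (ii). Part (iv) follows from the definition. □

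A Hadamard manifold is *symmetric* if its geodesic reflections are isometries. We use the following facts from [17]. Such a manifold is the product of a Euclidean space and a symmetric space $G/K$ of noncompact type, and its curvature tensor $R$ is parallel. Choose any base point $o$, with Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. For $v\in T_oM$, let $\operatorname{ad}v$ be the adjoint action of the $\mathfrak p$-component of $v$. This operator is self-adjoint for the Cartan inner product on $\mathfrak g$, and $R(a,v)v=-(\operatorname{ad}v)^2a$ for $a\in\mathfrak p$.

Let $|v|_*$ be the operator norm of $\operatorname{ad}v$. Equivalently, $|v|_*^2$ is the largest eigenvalue of $a\mapsto-R(a,v)v$. Thus $|\cdot|_*$ is a seminorm on each tangent space, invariant under isometries and parallel transport. If the curvature is at least $-\kappa$, then $|v|_*\le\sqrt\kappa\|v\|$. Put

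$$\tau(x,y)=|\log_xy|_*.$$

Let $H_w$ denote the Hessian of $\frac12d^2(\cdot,w)$. The field $\xi\mapsto\log_\xi w$ has covariant derivative $-H_w$. Part (i) of the next lemma expresses classical properties of Thompson's metric; see [18].

**Lemma 4.** *On a symmetric Hadamard manifold the following hold.*

(i) *$\tau$ satisfies the triangle inequality, and $|\log_zx-\log_zy|_*\le\tau(x,y)$.*

(ii) *At a point $\xi$, with $a=\log_\xi w$, we have $I\le H_w\le(1+\tau(\xi,w))I$ and $\|H_wv-v\|^2\le-\langle R(v,a)a,v\rangle$.*

(iii) *If $a,b\in T_xM$ and $|a|_*,|b|_*\le\delta$, then*

$$d(\exp_xa,\exp_xb)\le e^\delta\|a-b\|,\qquad\tau(\exp_xa,\exp_xb)\le e^{4\delta}|a-b|_*.$$

(iv) *At a point $\xi$, we have $|H_wv|_*\le4(1+\tau(\xi,w))|v|_*$.*

**Proof.** Put $S(gK)=\operatorname{Ad}(g)\operatorname{Ad}(g)^*$, ignoring the Euclidean factor. Then $S(\exp_ov)=e^{2\operatorname{ad}v}$. By equivariance, $\tau(x,y)$ is the least $s\ge0$ such that

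$$e^{-2s}S(x)\le S(y)\le e^{2s}S(x).$$

The triangle inequality follows. The logarithm and the powers with exponent in $[0,1]$ are operator monotone. Taking $o=z$, we obtain the rest of (i), and also

$$\tau(\exp_zsa,\exp_zsb)\le s\,\tau(\exp_za,\exp_zb),\qquad0\le s\le1.\tag{7}$$

The Jacobi equation has constant coefficients in a parallel frame. Let $W\ge0$ satisfy $W^2=-R(\cdot,a)a$. Then $H_w=W\coth W$, and the differential of $\exp$ at $a$ is $(\sinh W)/W$ followed by parallel transport. The inequalities $1\le s\coth s\le1+s$ and $(\sinh s)/s\le e^s$ give (ii) and the first half of (iii). The second half follows from

$$\|e^{2\operatorname{ad}a}-e^{2\operatorname{ad}b}\|\le2e^{2\delta}|a-b|_*,$$

because both exponentials are at least $e^{-2\delta}I$.

For (iv), let $Y$ be the Jacobi field along the geodesic from $\xi$ to $w$ with $Y(0)=v$ and $Y(1)=0$. Then $H_wv=-Y'(0)$. Differentiating (7) with $z=w$ gives $|Y(s)|_*\le|v|_*$. Write $\tau=\tau(\xi,w)$. Since $\operatorname{ad}Y''=[\operatorname{ad}a,[\operatorname{ad}a,\operatorname{ad}Y]]$, we have $|Y''|_*\le4\tau^2|v|_*$. Taylor's formula gives

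$$|Y'(0)|_*\le(2/s+2s\tau^2)|v|_*,\qquad0<s\le1.$$

Take $s=1/(1+\tau)$. □

## 3. Main Results

Throughout this section we assume the following.

**(C1)** $M$ is a symmetric Hadamard manifold, and $C\subset M$ is non-empty, closed and geodesic convex.

**(C2)** $A$ is $L$-Lipschitz on $M$, with $L>0$.

**(C3)** $A$ is pseudomonotone on $C$.

**(C4)** $\Omega\ne\emptyset$, and the starting point $u\in M$ satisfies $d(u,\Omega)\le D$, with $D>0$.

Let $-\kappa\le0$ be a lower bound for the curvature, and put $\zeta=1+\sqrt\kappa D$. In complexity bounds, $Q=\max\{LD/\varepsilon,16\}$, and the constants in $O(\cdot)$ are absolute.

**Remark 1.** The Lipschitz condition is global, as in [9,11]. If $C$ is bounded and $A$ is Lipschitz near $C$, one may multiply $A$ by a cutoff equal to $1$ on $C$. This preserves (C3) and $\Omega$, but $L$ must then be the constant of the extended field.

The first observation is that a Lipschitz field cannot be long in a direction in which $M$ is strongly curved. Related restrictions on smooth convex functions in hyperbolic space appear in [19].

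**Lemma 5.** *Under (C1) and (C2), $|Ax|_*\le4L$ for every $x\in M$.*

**Proof.** Take $o=x$ and $v=Ax$, and suppose that $|v|_*>0$. Choose a maximal abelian subspace of $\mathfrak p$ containing the $\mathfrak p$-component of $v$. Some restricted root takes the value $|v|_*$ on this component. Write that root as $k\langle\cdot,h\rangle$, with $k>0$ and $\|h\|=1$. The associated $\mathfrak{sl}_2$-subalgebra gives a totally geodesic hyperbolic plane through $x$, tangent to $h$ and of curvature $-k^2$ [17].

In this plane take a regular right-angled hexagon with a vertex at $x$. Its perimeter is $6k^{-1}\operatorname{arccosh}2<8/k$, and its area is $\pi/k^2$. By Gauss–Bonnet, parallel transport $\Pi$ around it satisfies $\Pi h=-h$.

Applying the Lipschitz inequality on the six sides gives $\|v-\Pi v\|\le8L/k$. Hence

$$2|v|_*=2k\langle v,h\rangle=k\langle v-\Pi v,h\rangle\le8L.\qquad\square$$

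**Theorem 1.** *Under (C1) and (C2), inequality (3) holds.*

**Proof.** Put $w=\exp_x(-\lambda Ax)$ and $E(\xi)=\log_\xi x-\log_\xi w$. Then $E(x)=\lambda Ax$. Lemmas 4(i) and 5 give

$$|E(\xi)|_*\le\tau(x,w)\le4\lambda L,\qquad\forall\xi\in M.$$

Let $c:[0,1]\to M$ be the geodesic from $x$ to $y$. Along it, $\log_{c(s)}x=-sc'$. Therefore

$$\nabla_{c'}E=H_wc'-c',\qquad\log_{c(s)}w=-sc'-E.$$

By Lemma 4(ii) and the symmetries of $R$,

$$\|\nabla_{c'}E\|^2\le-\langle R(c',E)E,c'\rangle\le|E|_*^2\|c'\|^2.$$

Integration gives $\|E(y)-\lambda P_{y,x}Ax\|\le4\lambda L\,d(x,y)$. Replacing $P_{y,x}Ax$ by $Ay$ adds at most $\lambda L\,d(x,y)$. □

Theorem 1 says that a projected forward step is a proximal step with small relative error, in the spirit of [20]. Our first algorithm turns such short steps into long ones by nesting viscosity iterations. Anchors at several scales were used for Euclidean stochastic problems in [21].

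**Algorithm 1: Nested viscosity projection algorithm**

**Initialization:** Choose $\lambda>0$ and integers $B\ge2$, $\ell\ge1$. Define maps $F_0,F_1,\dots$ from $M$ to $C$ as follows.

**Step 1.** Given $x$, compute

$$w=\exp_x(-\lambda Ax),\qquad F_0x=y=P_Cw,\qquad r(x)=Ay+\lambda^{-1}\log_yw\in\mathcal Ty.$$

**Step 2.** To compute $F_{j+1}x$, put $z_0=x$ and

$$z_{i+1}=F_j\big(\exp_{z_i}(B^{-1}\log_{z_i}x)\big),\qquad0\le i<\ell.$$

Set $F_{j+1}x=z_\ell$.

Call a map $F$ *$\theta$-accurate for $J_t$* if $d(Fx,J_tx)\le\theta\,d(x,J_tx)$ for all $x\in M$. Put $\sigma_t(x)=d(x,J_tx)/t$.

**Lemma 6.** *Let $\eta$ be as in Lemma 3, and let $t=Bs$ with $s>0$ and $t\eta<1$.*

(i) *If $\lambda L\le1/80$, then $F_0$ is $6\lambda L$-accurate for $J_\lambda$, and $\|r(x)\|\le\frac32\sigma_\lambda(x)$.*

(ii) *Suppose that $F_j$ is $\theta$-accurate for $J_s$ and that $\beta:=B(s\eta+2\theta)\le\frac12$. Then $F_{j+1}$ is $\big(e^{-\ell/(2B)}+\frac\theta{1-\beta}\big)$-accurate for $J_t$.*

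(iii) *If $F$ is $\theta$-accurate for $J_t$, then $\sigma_s(Fx)\le\frac{1+2B\theta}{1-s\eta}\,\sigma_t(x)$.*

**Proof.** (i) Put $y=F_0x$. Theorem 1 gives $\|\lambda r(x)-\log_yx\|\le5\lambda L\,d(x,y)$. By Lemma 3(i) and the triangle inequality,

$$(1-6\lambda L)\,d(y,J_\lambda x)\le5\lambda L\,d(x,J_\lambda x).$$

This proves the accuracy claim. It also gives $\|r(x)\|\le(1+5\lambda L)(1+6\lambda L)\sigma_\lambda(x)$.

(ii) Put $q=J_tx$, $\Delta=d(x,q)$ and $e_i=d(z_i,q)$. For any point $z$, write $z'=\exp_z(B^{-1}\log_zx)$. Then

$$J_sq'=q,\qquad d(q',q)=\Delta/B,\qquad d(z_i',q')\le(1-1/B)e_i.$$

Since $s\eta\le1/B$, Lemma 3(ii) gives

$$d(J_sz_i',q)\le(1-1/B+s\eta)e_i\le e_i.$$

Thus $d(z_i',J_sz_i')\le2e_i+\Delta/B$, and

$$e_{i+1}\le\Big(1-\frac{1-\beta}B\Big)e_i+\frac{\theta\Delta}B.$$

Iterate this inequality from $e_0=\Delta$.

(iii) Keep the same $q$ and $\Delta$. The set $\mathcal Tq$ contains a vector of norm $\Delta/t$, so Lemma 3(i) gives $(1-s\eta)d(q,J_sq)\le\Delta/B$. Also $d(Fx,q)\le\theta\Delta$ and $(1-s\eta)d(J_sFx,J_sq)\le\theta\Delta$. Add the three distances. □

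**Theorem 2.** *Assume (C1)–(C4).*

(i) *Take $\lambda=1/(40BL)$ and $\ell=\lceil2B\ln2B\rceil$. Put $u_0=u$ and $u_{k+1}=F_1u_k$. For some $k\le B^2$,*

$$\operatorname{res}(F_0u_k)\le\|r(u_k)\|\le960\,LD/B.$$

*Hence $O(Q^3\ln Q)$ projections and evaluations of $A$ suffice for residual $\varepsilon$.*

(ii) *Let $A$ be monotone on $C$. For an integer $m\ge1$, take $B=2^m$, $\ell=10mB$ and $\lambda=1/(200mBL)$. Then*

$$\operatorname{res}(F_0F_1\cdots F_mu)\le400\,m\,2^{-m(m-1)}LD.$$

*This point is computed with at most $2(10m)^m2^{m^2}$ projections. Hence*

$$Q\exp\big(O(\sqrt{\ln Q}\,\ln\ln Q)\big)$$

*projections and evaluations of $A$ suffice for residual $\varepsilon$.*

**Proof.** **Step 1.** We prove (i). Put $t=B\lambda=1/(40L)$. In Lemma 6(ii) we have $\theta=6\lambda L$ and $\beta\le13/40$. So $F_1$ is $(1/B)$-accurate for $J_t$.

Choose $p\in\Omega$ with $d(u,p)\le D$, and put $\Delta_k=d(u_k,J_tu_k)$. If $d(u_k,p)\le D$ and $\Delta_k\ge4D/B$, then Lemma 3(iii) gives

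$$d(u_{k+1},p)\le d(u_k,p)-\frac{\Delta_k^2}{2D}+\frac{\Delta_k}B\le d(u_k,p)-\frac{4D}{B^2}.$$

Therefore $\Delta_k<4D/B$ for some $k\le B^2/4$. For this $k$, parts (i) and (iii) of Lemma 6 give

$$\|r(u_{k+1})\|\le6\Delta_k/t\le960\,LD/B.$$

The total cost is $O(B^2\ell)$. Take $B=\lceil960Q\rceil$.

**Step 2.** We prove (ii). Now $\eta=0$. Put $t_j=\lambda B^j$ and $\theta_*=1/(16mB)$. The map $F_0$ is $(\theta_*/2)$-accurate for $J_{t_0}$. As long as $\theta\le\theta_*$, one application of Lemma 6(ii) increases $\theta$ by at most

$$4B\theta_*^2+e^{-5m}\le\frac{\theta_*}{2m},$$

because $e^{5m}\ge64m^22^m$. Thus $F_j$ is $\theta_*$-accurate for $J_{t_j}$ for every $j\le m$.

By Lemma 3(iii), $\sigma_{t_m}(u)\le D/t_m$. Apply Lemma 6(iii) $m$ times, and then Lemma 6(i). The residual is at most

$$\frac32\Big(1+\frac1{8m}\Big)^m\frac D{t_m}\le\frac{2D}{t_m}=400\,m\,2^{-m(m-1)}LD.$$

The number of calls to $F_0$ is $\sum_{j=0}^m\ell^j\le2\ell^m$. The choice $m=\lceil\sqrt{\log_2Q}\,\rceil+5$ gives the last assertion. □

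Our second algorithm has a single loop. It combines anchoring [3], reuse of the last normal vector [4], and the corrected second step of [10]. Each trial uses one projection and two evaluations of $A$.

**Algorithm 2: Viscosity extragradient algorithm with one projection**

**Initialization:** Choose $\gamma>0$. Let $t_1$ be the first $t\in\{\gamma,\gamma/2,\gamma/4,\dots\}$ for which

$$w=\exp_u(-tAu),\qquad x_1=P_Cw,\qquad r_1=Ax_1+t^{-1}\log_{x_1}w$$

satisfy $\|tr_1-\log_{x_1}u\|\le\frac13d(u,x_1)$. Put $\lambda_0=t_1/100$.

**Iterative Steps:** Given $x_n\in C$, $r_n\in\mathcal Tx_n$ and $t_n$, put

$$A_n\xi=A\xi-t_n^{-1}\log_\xi u,\qquad v_n=r_n-t_n^{-1}\log_{x_n}u,\qquad\lambda=\min\{2\lambda_{n-1},\lambda_0\}.$$

**Step 1.** Compute

$$y=\exp_{x_n}(-\lambda v_n),\qquad w=\exp_y(\log_yx_n-\lambda A_ny),\qquad z=P_Cw.$$

**Step 2.** Put $e=\lambda A_nz+\log_zw-\log_zx_n$. Accept $\lambda$ if

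$$\|e\|\le\tfrac12\|\log_{x_n}z-\log_{x_n}y\|.\tag{8}$$

Otherwise halve $\lambda$ and return to Step 1.

**Step 3.** Set

$$\lambda_n=\lambda,\qquad x_{n+1}=z,\qquad r_{n+1}=Az+\lambda^{-1}\log_zw,\qquad t_{n+1}=t_n+\lambda/8.$$

**Lemma 7.** *Both searches terminate, and $t_1\ge\min\{\gamma,1/(30L)\}$. Put $\delta=1/21$. The test (8) is passed whenever*

$$\lambda\Big(4L+\frac{1+\tau(x_n,u)}{t_n}\Big)\le\delta\tag{9}$$

*and either $C=M$ or $\lambda\sqrt\kappa\|v_n\|\le\delta$.*

**Proof.** By Theorem 1, the initial test is passed for every $t\le1/(15L)$.

Write $x=x_n$, $v=v_n$ and $\alpha=\lambda/t_n$. If $C=M$, then $v=A_nx$. In either case the hypotheses and Lemma 5 give $\tau(x,y)\le\delta$. It follows that $\lambda|A_ny|_*\le\delta$ and $\tau(y,w)\le2\delta$.

Consider the field

$$E(\xi)=\lambda A_n\xi+\log_\xi w-\log_\xi x.$$

It satisfies $E(y)=0$ and $E(z)=e$. The covariant derivative of $E-\lambda A$ is $\alpha H_u+H_x-H_w$. Suppose that $\tau(y,\xi)\le3\delta$. Along the geodesic from $y$ to $\xi$, we have $\tau(\cdot,x)\le4\delta$ and $\tau(\cdot,w)\le5\delta$. Lemma 4(ii) therefore gives

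$$\|E(\xi)\|\le\big[\lambda L+\alpha(1+\tau(x,u)+4\delta)+5\delta\big]d(y,\xi)\le\tfrac13d(y,\xi).\tag{10}$$

We claim that $\tau(x,z)\le3\delta$ and $\tau(y,z)\le3\delta$. If $C=M$, this is clear, since $z=w$. Otherwise, apply Lemma 3(i) to the zero field, whose resolvent is $P_C$, with the normal vector $v-A_nx$. Using (10) at $\xi=x$, we get

$$d(x,z)\le\|\lambda(v-A_nx)-\log_xw\|=\|\lambda v-E(x)\|\le\tfrac43\lambda\|v\|.$$

Thus $\tau(x,z)\le\frac43\delta$, and the claim follows.

Finally, (10) and Lemma 4(iii) give

$$\|e\|\le\tfrac13e^{3\delta}\|\log_xz-\log_xy\|,$$

which implies (8). □

**Theorem 3.** *Assume (C1)–(C4), and let $A$ be monotone on $C$. Algorithm 2 has the following properties.*

(i) *For every $\gamma>0$, we have $\operatorname{res}(x_n)\le\|r_n\|\le2D/t_n$, and $x_n\to P_\Omega u$.*

(ii) *If $\gamma\ge1/(15L)$, then after*

$$O\big(Q+\zeta\ln2\zeta+\ln(30\gamma L)\big)$$

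*projections and evaluations of $A$, including rejected trials, every subsequent iterate has residual at most $\varepsilon$.*

(iii) *If $C=M$ and $\gamma\le1/(15L)$, then no trial is rejected, and*

$$\|Ax_n\|\le\frac{1600\,D}{\gamma n},\qquad\forall n\ge1.$$

**Proof.** Put $\alpha_n=\lambda_n/t_n\le1/100$ and $g_n=t_n\|v_n\|$. Let $e_n$ be the accepted value of $e$.

**Step 1.** We show that

$$g_n\le D/2,\qquad d(x_n,u)\le3D/2,\qquad\|r_n\|\le2D/t_n.\tag{11}$$

Parts (i) and (iii) of Lemma 3 give

$$d(\xi,u)\le D+\|tr-\log_\xi u\|,\qquad r\in\mathcal T\xi,\ t>0.\tag{12}$$

So the first inequality in (11) implies the other two. It holds for $n=1$, because $g_1\le\frac13(D+g_1)$.

Assume that it holds for $n$. Write $x=x_n$, $z=x_{n+1}$, $\lambda=\lambda_n$, $\alpha=\alpha_n$, and

$$v'=r_{n+1}-t_n^{-1}\log_zu,\qquad s=d(x,z),\qquad b=\|\lambda v_n+\log_xz\|.$$

Then $e_n=\lambda v'-\log_zx$ and $\|e_n\|\le b/2$. Monotonicity and (5) give

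$$\langle v_n,\log_xz\rangle+\langle v',\log_zx\rangle\le-s^2/t_n.$$

Expanding $b^2$ and $\|e_n\|^2$, we obtain

$$\lambda^2\|v'\|^2-\|e_n\|^2\le\lambda^2\|v_n\|^2-b^2-2\alpha s^2.$$

Also, $\alpha\lambda^2\|v_n\|^2\le\alpha(b+s)^2\le\frac12b^2+2\alpha s^2$. With $g'=t_n\|v'\|$, these inequalities yield

$$g'^2+\|e_n\|^2/\alpha^2\le(1-\alpha)g_n^2.\tag{13}$$

The update of $t_n$ gives

$$t_{n+1}v_{n+1}=(1+\alpha/8)t_nv'+(\alpha/8)\log_zu.$$

By (12) and (13),

$$g_{n+1}\le(1+\alpha/4)g'+\alpha D/8\le(1-\alpha/4)g_n+\alpha D/8\le D/2.\tag{14}$$

**Step 2.** We count the trials. By (11) and Lemma 7, every $\lambda\le(84L+42\zeta/t_n)^{-1}$ is accepted. Since $t_{n+1}\le2t_n$, induction gives

$$\lambda_n\ge\min\big\{\lambda_0,\ (168L+84\zeta/t_n)^{-1}\big\}.\tag{15}$$

Suppose that $\gamma\ge1/(15L)$. Then $t_1\ge1/(30L)$, and (15) implies

$$1\le3000L\lambda_n+84\zeta\alpha_n.$$

If $t_k<2D/\varepsilon$, then

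$$\sum_{n<k}\lambda_n\le16D/\varepsilon,\qquad\sum_{n<k}\alpha_n\le9\ln(t_k/t_1)\le9\ln(60Q).$$

Hence $k=O(Q+\zeta\ln2Q)=O(Q+\zeta\ln2\zeta)$, where we used $\zeta\ln(Q/\zeta)\le Q$.

The first $k$ iterations use at most $2k+\log_2(\lambda_0/\lambda_k)$ trials, and (15) gives $\lambda_0/\lambda_k\le2\gamma L+\zeta$. The initialization uses at most $1+\log_2(30\gamma L)$ trials. Together with (11), this proves (ii).

**Step 3.** We prove convergence. By (15), the steps $\lambda_n$ lie between two positive constants, and so do the numbers $n\alpha_n$. The first inequality in (14) gives $g_{n+1}^2-g'^2\le\alpha_nD^2/4$. Hence, by (13),

$$\|e_n\|^2/\alpha_n^2\le g_n^2-g_{n+1}^2+\alpha_nD^2/4.$$

The sums of the right side over $k\le n<2k$ are bounded in $k$. By Cauchy–Schwarz, $\sum_{k\le n<2k}\|e_n\|$ is at most a constant times $k^{-1/2}$. Thus $\sum\|e_n\|<\infty$.

The set $\Omega$ is the fixed point set of the nonexpansive map $J_1$, so it is closed and convex. Put $p=P_\Omega u$. With $z=x_{n+1}$, we have

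$$\log_zx_n=\lambda_nr_{n+1}-\alpha_n\log_zu-e_n,\qquad\langle r_{n+1},\log_zp\rangle\le0.$$

Using (4), (5) and $d(z,p)\le5D/2$, we obtain

$$(1+2\alpha_n)d^2(x_{n+1},p)\le d^2(x_n,p)+2\alpha_n\langle\log_pu,\log_px_{n+1}\rangle+5D\|e_n\|.$$

By (6) and (11), the sequence is bounded and all its cluster points lie in $\Omega$. Therefore $\limsup\langle\log_pu,\log_px_{n+1}\rangle\le0$. Lemma 2 gives $x_n\to p$, which proves (i).

**Step 4.** We prove (iii). Here $t_1=\gamma$. Put $\tau_n=\tau(x_n,u)$. We show by induction that $\tau_n\le2t_n/\gamma$ and $\lambda_n=\lambda_0$. Lemma 5 gives $\tau_1\le4\gamma L<2$.

If the bound on $\tau_n$ holds, then the left side of (9) with $\lambda=\lambda_0$ is at most $(4/15+3)/100<\delta$. The first trial is therefore accepted. Write $x=x_n$ and $\alpha=\alpha_n$. Since $y=\exp_x(\alpha\log_xu-\lambda Ax)$, Lemmas 4(iii) and 5 give

$$\tau(y,u)\le(1-\alpha)\tau_n+5\lambda L.$$

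Moreover,

$$\log_yx_{n+1}=\lambda(P_{y,x}Ax-Ay)-\alpha(P_{y,x}\log_xu-\log_yu).$$

Use Lemma 5 on the first term. For the second, integrate Lemma 4(iv) from $x$ to $y$. This gives

$$\tau(y,x_{n+1})\le8\lambda L+4\alpha\delta(1+\tau_n+\delta)\le8\lambda L+\frac\alpha5(1+\tau_n).$$

Since $\alpha\le\lambda/\gamma$, we conclude that

$$\tau_{n+1}\le\Big(1-\frac{4\alpha}5\Big)\tau_n+13\lambda L+\frac\alpha5\le\frac{2t_n}\gamma+\frac\lambda\gamma\Big(-\frac85+\frac{13}{15}+\frac15\Big)\le\frac{2t_{n+1}}\gamma.$$

Thus $t_n\ge\gamma n/800$, and (11) proves (iii). □

**Remark 2.**

1. Besides $P_C$ and $A$, both algorithms use only a bounded number of exponentials and logarithms per projection. They never compute $\tau$ or $J_t$, and they never project onto a half-space.
2. Euclidean spaces are symmetric. There, deterministic methods need at least a constant times $Q$ evaluations in high dimension [3]. So the exponent in Theorem 2(ii) and the order in $Q$ in Theorem 3 are optimal for this class.
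3. The constants have not been optimized, and the exponent $3$ in Theorem 2(i) is not claimed to be sharp.

## 4. Application to Constrained Saddle-Point and Minimization Problems

Let $M=M_1\times M_2$ be a product of symmetric Hadamard manifolds. Let $C=C_1\times C_2$ be non-empty, compact and geodesic convex, with diameter at most $D$. Suppose that $f$ is differentiable and, on $C$, geodesically convex in its first variable and concave in its second. For $x=(x_1,x_2)\in C$, put

$$\operatorname{gap}(x)=\max_{y\in C}\big[f(x_1,y_2)-f(y_1,x_2)\big].$$

**Theorem 4.** *Suppose that an $L$-Lipschitz field $A$ on $M$ agrees on $C$ with $(\operatorname{grad}_1f,-\operatorname{grad}_2f)$. Put $Q'=\max\{LD^2/\varepsilon,16\}$. Starting from $u\in C$, Algorithm 1, used as in Theorem 2(ii), finds a point with gap at most $\varepsilon$ using $Q'^{\,1+o(1)}$ projections and evaluations of $A$. Algorithm 2 with $\gamma=1/(15L)$ does so using $O(Q'+\zeta\ln2\zeta)$.*

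**Proof.** Convexity and concavity give

$$f(x_1,y_2)-f(y_1,x_2)\le-\langle Ax,\log_xy\rangle,\qquad x,y\in C.$$

Adding the inequality with $x$ and $y$ exchanged shows that $A$ is monotone on $C$. By Lemma 1, $\Omega\ne\emptyset$. By (6), $\operatorname{gap}(x)\le D\operatorname{res}(x)$. Apply Theorems 2 and 3 with accuracy $\varepsilon/D$. □

For example, consider minimizing $\max_{i\le k}f_i$ over $C_1$. Assume that the $f_i$ are convex on $M_1$, with $1$-Lipschitz gradients of norm at most $1$. Let $C_2\subset\mathbb R^k$ be the probability simplex, and put

$$f(x,\pi)=\sum_i\pi_if_i(x),\qquad A(x,\pi)=\Big(\sum_i(P_{C_2}\pi)_i\operatorname{grad}f_i(x),\ -(f_i(x))_{i\le k}\Big).$$

Theorem 4 applies with $L=1+\sqrt k$, and the gap bounds the error in the objective.

On positive definite matrices with the affine-invariant metric, one may take $f_i=\frac12\sqrt{1+d^2(\cdot,a_i)}$. The problem is then to find the smallest ball containing $a_1,\dots,a_k$ whose center lies in $C_1$. The number of projections and evaluations does not depend on the size of the matrices.

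## 5. A Non-Symmetric Example

We now show that Theorems 2 and 3(ii) have no counterpart for deterministic algorithms on general Hadamard manifolds. The proof adapts the resisting oracle of Nemirovski and Yudin [22] to projections. The manifold is hyperbolic in a thin tube, and its curvature is changed outside the tube so that a long vector field can have a small Lipschitz constant.

**Theorem 5.** *For every integer $n\ge1$ there are a Hadamard manifold $M$ of dimension $2n+1$ with curvature in $[-1,0]$, a monotone $L$-Lipschitz field $A$ on $M$, a point $u$ and a number $D\le1$ with the following property.*

*Consider any deterministic algorithm that knows these data and learns about $C$ only through fewer than $n$ evaluations of $P_C$. There is a closed geodesic convex set $C\ni u$, with $d(u,\Omega)\le D$, for which it fails to return a point of $C$ with residual at most $LD$.*

**Proof.** Put

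$$b=\frac1{2100n^2},\qquad a=\frac b{24n^{3/2}},\qquad L=6b,\qquad D=2b.$$

**Step 1.** We construct $M$ and $A$. Choose a smooth function $0\le\chi\le1$ that equals $1$ on $[0,4b]$ and $0$ on $[5b,\infty)$. Let

$$\phi''=\chi\phi,\qquad\phi(0)=1,\qquad\phi'(0)=0.$$

Comparison with $\cosh$ gives $0\le\phi'\le\sinh5b\le L$ and $\phi'(\rho)/\phi(\rho)\le\tanh\rho$.

Let $\rho$ be the distance from the origin in $\mathbb H^{2n}$. Give $M=\mathbb H^{2n}\times\mathbb R$ the complete warped metric $g_{\mathbb H}+\phi(\rho)^2dt^2$ [23]. Its curvature operator is diagonal in a polar frame, with sectional curvatures

$$-1,\qquad-\phi''/\phi,\qquad-(\phi'/\phi)\coth\rho.$$

All lie in $[-1,0]$. The field $A=\partial_t$ is a Killing field, hence monotone, and $\|\nabla A\|\le\phi'\le L$.

Let $Z\in\mathbb R^{2n}$ be the spatial hyperboloid coordinate on $\mathbb H^{2n}$, so that $|Z|=\sinh\rho$. Put

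$$X_0=\cosh\rho\cosh t,\qquad X_1=\cosh\rho\sinh t.$$

On the tube $U=\{|Z|\le4b\}$, the map $(X_0,X_1,Z)$ is an isometry into the hyperboloid model of $\mathbb H^{2n+1}$. There $A=(X_1,X_0,0)$. Let $u$ be the point $Z=0$, $t=0$.

**Step 2.** We define the answers to the queries. By adding queries if necessary, we may regard the output as the $n$th query. Given the $k$th query $w_k$, choose a unit vector $e_k\in\mathbb R^{2n}$ orthogonal to $Z(w_k)$ and to all earlier $e_i$ and $Z(y_i)$. Put

$$c_k=a\,e_k\cdot Z-3ka^2X_0-X_1,\qquad C_k=\{|Z|\le b,\ c_1\le0,\dots,c_k\le0\}.$$

Answer $y_k=P_{C_k}w_k$. The set $C_k$ is an intersection of a convex tube with hyperbolic half-spaces, so it is closed and convex in $M$. All its constraints are strict at $u$.

We claim that

$$\sigma:=-e_k\cdot Z(y_k)\le3a.\tag{16}$$

Suppose that $\sigma>3a$. Then $y_k\ne w_k$. Let $\nu$ be the unit vector at $y_k$ pointing to $w_k$. Every active constraint decreases strictly in the direction of $u$, so the Lagrange multiplier rule gives

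$$\nu=\sum_{i\le k}m_i\operatorname{grad}c_i+m\operatorname{grad}\tfrac12|Z|^2.$$

The multipliers are nonnegative and vanish for inactive constraints. An active constraint $c_i$ has Lorentz gradient $(3ia^2,-1,ae_i)$, whose inner product with $A$ is at most $-X_0/2$. Since $A$ preserves $|Z|$ and $\|A\|\le X_0$, we get $\sum m_i\le2$. The $Z$-component of $\nu$ is

$$\nu_Z=a\sum_im_ie_i+\theta Z(y_k),\qquad\theta=m(1+|Z(y_k)|^2)\ge0.$$

The hypersurface $\Sigma=\{e_k\cdot Z=0\}$ is the fixed set of an isometric reflection. It is therefore convex, and it contains $w_k$. So $d(\cdot,\Sigma)$ is nonincreasing along the segment from $y_k$ to $w_k$. We also have $\sinh d(\cdot,\Sigma)=|e_k\cdot Z|$.

As long as $\exp_{y_k}s\nu$ stays in $U$, the value of $-e_k\cdot Z$ at this point is

$$\psi(s)=\sigma\cosh s+(\theta\sigma-am_k)\sinh s.$$

From $\psi'(0)\le0$ we obtain $\theta<1$, and hence $|\nu_Z|\le2b$. Since $\cosh1+2\sinh1<4$, the geodesic stays in $U$ for $0\le s\le1$. On this interval $\psi>0$, so the geodesic has not yet reached $w_k$. However,

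$$\psi'(1)>a(3\sinh1-2\cosh1)>0.$$

This contradiction proves (16).

By (16) and $c_k(y_k)\le0$,

$$X_1(y_k)\ge-3(k+1)a^2X_0(y_k).\tag{17}$$

For $j>k$ we have $e_j\cdot Z(y_k)=0$, so (17) gives $c_j(y_k)\le0$. Put $C=C_n$. Then $y_k\in C\subset C_k$, and therefore $y_k=P_Cw_k$. All answers are consistent with this one set.

**Step 3.** We locate a solution. On $C$, the first constraint gives $\tanh t\ge-ab-3a^2\ge-b/2$. Hence $t$ attains its minimum on $C$ at a point $p$ with $-b\le t(p)\le0$. Since $A=\phi^2\operatorname{grad}t$, we have $p\in\Omega$. Also $d(u,p)\le2b=D$.

**Step 4.** We bound the residual of the output $x$. We may assume that $x\in C$, so that $x=y_n$. Put $h_0=ab/\sqrt n$. By (17),

$$\tanh t(x)\ge-6na^2=-h_0/4.$$

The point $q$ defined by

$$Z(q)=-\frac b{\sqrt n}\sum_{i=1}^ne_i,\qquad X_1(q)=-h_0$$

belongs to $C$ and satisfies $\tanh t(q)\le-3h_0/4$. Thus $h:=t(x)-t(q)\ge h_0/2$, while $d:=d(x,q)\le h+2b$. In the hyperboloid model,

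$$\langle Ax,\log_xq\rangle=-\frac d{\sinh d}\cosh\rho(x)\cosh\rho(q)\sinh h.$$

Using (6) and $\coth h\le1+1/h$, we obtain

$$\operatorname{res}(x)\ge\frac{\sinh h}{\sinh(h+2b)}\ge\frac1{e^{2b}+2h_0^{-1}\sinh2b}\ge\frac{h_0}{7b}=\frac b{168n^2}>12b^2=LD.\qquad\square$$

## 6. Conclusions

On a symmetric Hadamard manifold, a global Lipschitz bound controls the curvature that a forward step can meet. This gives a valid replacement for the linear identity used in [9]. It leads to projection algorithms whose cost depends only on $LD/\varepsilon$, with the optimal exponent for monotone fields, and to an accelerated single-loop algorithm for monotone problems with constraints. On general Hadamard manifolds, no deterministic algorithm has such a bound, even when the curvature and the distance to a solution are bounded.

Two questions remain. We do not know whether $O(Q)$ projections suffice for every monotone problem satisfying (C1)–(C4), with neither the factor $Q^{o(1)}$ nor the additive curvature term. We also do not know the best exponent for the number of projections in the pseudomonotone case.
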